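# A Pathwise Proof of the MDP Alignment Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the main theorem of Kim, Gu, Song, Zhao and Ermon (2020), which characterizes reductions between Markov decision processes (MDPs) by two training objectives: optimality of a transferred policy, and equality of two distributions of transitions. The original proof passes through seven lemmas, a policy adaptation theorem and an external theorem on mixtures of optimal policies. We give a proof with one lemma, which is a telescoping sum. The only outside input is the ergodic theorem for Markov chains. A reduction carries runs to runs, so the distributions agree. Conversely, every transition of the transferred policy has positive frequency, so agreement forces every transition to be mapped correctly. We obtain the full conclusion under a weaker assumption than the original one.

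## 1. Introduction

A learner who imitates an expert with a different body must decide which of its own states and actions correspond to those of the expert. Kim et al. (2020) call a correspondence that respects optimality and dynamics an *MDP reduction*. Their Theorem 2, which we call the alignment theorem, says that reductions can be found by optimizing a policy while matching distributions. It is the basis of their algorithm GAMA.

Three things make their proof long. The transition law of the mapped process is computed with Bayes' rule. Its time averages are handled through limits of marginal distributions. In the converse, the state map is modified off a support set, and the modified map requires a case analysis. The proof also imports a theorem of Ortner (2005).

This paper avoids all of these steps by following individual runs. Its contributions are:

1. A *short proof of both directions* of the alignment theorem, which uses none of the original lemmas.
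2. A *direct argument in place of Ortner's theorem*, valid for the discounted criterion in which the alignment theorem is stated.
3. A *weaker assumption*, with no aperiodicity and no dummy state. This matters because two clauses of the original assumption conflict (Section 4).

## 2. Policies and Optimal Pairs

An MDP $\mathcal M=(\mathcal S,\mathcal A,P,\eta,R)$ has countable state and action sets, deterministic dynamics $P:\mathcal S\times\mathcal A\to\mathcal S$, an initial distribution $\eta$ and a reward $R$. Policies are stationary and may be randomized. For a discount factor $0<\gamma<1$, the performance and the occupancy measure of a policy $\pi$ are

$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad q_\pi(s,a)=\sum_{t\ge0}\gamma^t\,{\Pr}_\pi(s_t=s,\ a_t=a).$$

A policy is *optimal* if it maximizes $J$. As is implicit in Kim et al., the maximum is taken to be finite and attained. We take $R$ to be bounded. The remark after Lemma 1 shows that no case of the original theorem is lost by this.

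The set of *optimal pairs* is

$$O=\bigcup_{\pi\text{ optimal}}\operatorname{supp}q_\pi .$$

Its indicator is the optimality function of Kim et al. Write $\operatorname{supp}\pi=\{(s,a):\pi(a\mid s)>0\}$. An optimal policy is *covering* if $O\subseteq\operatorname{supp}\pi$. A *dummy* state or action is one that occurs in no pair of $O$. We call a policy *recurrent* if its Markov chain on $\mathcal S$ is irreducible and positive recurrent.

## 3. Reducible MDPs

Let $\mathcal M_x$ be the learner's MDP, with states $s$ and actions $a$. Let $\mathcal M_y$ be the expert's MDP, with states $u$ and actions $b$.

**Definition 1** (Kim et al., 2020). A **reduction** from $\mathcal M_x$ to $\mathcal M_y$ is a pair of maps $\phi:\mathcal S_x\to\mathcal S_y$ and $\psi:\mathcal A_x\to\mathcal A_y$ such that, for all $s,a,u,b$,

$$(\phi(s),\psi(a))\in O_y\ \Longrightarrow\ (s,a)\in O_x,\tag{1}$$

$$(u,b)\in O_y\ \Longrightarrow\ u\in\phi(\mathcal S_x)\text{ and }b\in\psi(\mathcal A_x),\tag{2}$$

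$$(\phi(s),\psi(a))\in O_y\ \Longrightarrow\ \phi(P_x(s,a))=P_y(\phi(s),\psi(a)).\tag{3}$$

We write $\mathcal M_x\ge\mathcal M_y$ when a reduction exists.

In words, each optimal pair of the expert has a preimage, and all of its preimages are optimal and move as it does.

## 4. Recognizing MDP Reductions

Take maps $f:\mathcal S_x\to\mathcal S_y$ and $g:\mathcal A_y\to\mathcal A_x$, and an expert policy $\pi_y$. At a state $s$, the *transferred policy* $\hat\pi_x=g\circ\pi_y\circ f$ draws $b\sim\pi_y(\cdot\mid f(s))$ and plays $g(b)$.

**Definition 2** (Kim et al., 2020). The **co-domain process** $(u_t,b_t)_{t\ge0}$ is generated by

$$s_0\sim\eta_x,\qquad u_t=f(s_t),\qquad b_t\sim\pi_y(\cdot\mid u_t),\qquad s_{t+1}=P_x(s_t,g(b_t)).$$

Thus $(s_t,g(b_t))$ is a run of $\hat\pi_x$, and $(u_t,b_t)$ describes that run in the expert's terms. For a triple $\tau\in\mathcal S_y\times\mathcal A_y\times\mathcal S_y$, put

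$$\sigma^{x\to y}(\tau)=\lim_{T\to\infty}\frac1T\sum_{t<T}\Pr\big((u_t,b_t,u_{t+1})=\tau\big).$$

Let $\sigma^y(\tau)$ be the same limit for a run of $\pi_y$ in $\mathcal M_y$. The two objectives are:

1. $\hat\pi_x$ is optimal in $\mathcal M_x$.
2. $\sigma^{x\to y}=\sigma^y$.

**Assumption 1.** In both MDPs every optimal policy is recurrent, and $\mathcal M_y$ has a dummy action $b^d$.

**Theorem 1** (alignment theorem). *Let Assumption 1 hold.*

*(⇒) If $\mathcal M_x\ge\mathcal M_y$, then objectives 1 and 2 are met by some maps $f,g$ and some optimal covering policy $\pi_y$.*

*(⇐) If they are met by a map $f$, an injective map $g$ and an optimal covering policy $\pi_y$, then $\mathcal M_x\ge\mathcal M_y$. Moreover, some reduction $(\phi,\psi)$ has $\phi=f$ on all of $\mathcal S_x$ and $\psi\circ g=\mathrm{id}$ on all of $\mathcal A_y$.*

The proof is in Appendix B. The conclusions are exactly those of Theorem 2 of Kim et al. Their hypothesis is that all policies induce irreducible chains, that stochastic optimal policies induce aperiodic ones, and that each MDP has a dummy state and a dummy action.

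That hypothesis implies Assumption 1. Indeed, a deterministic policy can be irreducible only if it moves around one finite cycle through all the states. So the state sets are finite, and every irreducible policy is recurrent. Theorem 1 therefore contains the original theorem.

Read literally, the original hypothesis cannot be met: an irreducible optimal policy visits every state, which leaves no dummy state. *We make no use of this conflict*, either in the implication above or in the proof. Assumption 1 is satisfiable. For example, take $\mathcal S=\mathbb Z_n$, $\mathcal A=\{0,1\}$, $P(s,a)=s+a$ and $R(s,a)=a$. One could instead keep the dummy state and require recurrence only on the states that optimal policies visit. Appendix C treats that reading too.

**Related Works:** The only earlier proof of the theorem known to us is that of Kim et al. (2020). We keep their choice of $f,g$ in (⇒) and, essentially, their choice of $\psi$ in (⇐). The idea of comparing the supports of the two distributions in (⇐) is also theirs. Ortner (2005) showed that mixtures of optimal policies in unichain MDPs are optimal for the average reward. Our Lemma 1 is the discounted counterpart, and its argument is classical. It is a form of the performance difference identity (Kakade and Langford, 2002), or of complementary slackness (Puterman, 1994, §6.9). That a map compatible with transitions sends Markov chains to Markov chains is the idea behind lumpability (Kemeny and Snell, 1960) and MDP homomorphisms (Ravindran and Barto, 2002). Later work relates MDPs through isomorphisms (Zweig and Bruna, 2020), optimal transport (Fickinger et al., 2021) or linear maps of occupancy measures (Liu and Li, 2026), and concerns different statements.

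## 5. Discussion and future work

Assumption 1 is still restrictive, but the proof needs recurrence for only two policies. Given any recurrent optimal covering policy $\pi_y$, the proof of (⇒) needs no recurrence in $\mathcal M_x$, and the proof of (⇐) needs it only for $\hat\pi_x$. The argument therefore also applies when optimal behavior branches. An example is the simple random walk on $\mathbb Z_6$ mapped onto that on $\mathbb Z_3$, with actions $\{-1,0,1\}$ and reward $|a|$.

Determinism is used in (⇐), where one observed transition determines the value of $P_y$ at a pair. We do not treat stochastic dynamics or approximate matching, which are natural next questions.

---

# Supplementary Materials

## A. High-level Comparison to the Original Proof

Numbers in the middle column refer to Kim et al. (2020).

| Step | Original proof | This proof |
|---|---|---|
| Optimality of $\hat\pi_x$ | Theorem 1, Corollary 1 and Lemma 1 (cited from Ortner) | One telescoping sum |
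| Law of the co-domain process | An eleven-line conditional probability computation and Lemma 7 | $u_{t+1}=P_y(u_t,b_t)$ along each run |
| Time averages | Convergence of aperiodic chains, Stolz–Cesàro, continuous mapping, Lemmas 2–6 | The ergodic theorem |
| Converse | A modified state map, a support equivalence proved by cases, and two arguments by contradiction | $\phi=f$ and three direct checks |

## B. Proofs

We use the ergodic theorem in the following form (Norris, 1997, Theorem 1.10.2, after taking expectations). If $\pi$ is recurrent, with stationary distribution $\mu_\pi$, then for *every* initial distribution and every state $s$,

$$\frac1T\sum_{t<T}\Pr(s_t=s)\ \longrightarrow\ \mu_\pi(s)>0.\tag{4}$$

### B.1 Optimality is decided pair by pair

**Lemma 1.** *If $\operatorname{supp}q_\pi\subseteq O$, and in particular if $\operatorname{supp}\pi\subseteq O$, then $\pi$ is optimal.*

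*Proof.* Let $V(s)$ be the supremum of the discounted return over all action sequences started at $s$. Then $V$ is bounded, and splitting off the first action shows that

$$\Delta(s,a):=V(s)-R(s,a)-\gamma V(P(s,a))$$

satisfies $\inf_a\Delta(s,a)=0$ for every $s$. In particular $\Delta\ge0$. The sum $\sum_t\gamma^t\Delta(s_t,a_t)$ telescopes along each run, so every policy satisfies

$$J(\pi)=\mathbb E_{s\sim\eta}V(s)-\sum_{s,a}q_\pi(s,a)\,\Delta(s,a).$$

Playing an action with $\Delta\le\varepsilon$ at each state makes the last sum at most $\varepsilon/(1-\gamma)$. Hence $\pi$ is optimal exactly when $\Delta=0$ on $\operatorname{supp}q_\pi$. It follows that $\Delta=0$ on $O$, and then that $\operatorname{supp}q_\pi\subseteq O$ implies optimality. ∎

*Remark (unbounded rewards).* It suffices that $\sup_aR(s,a)$ be a bounded function of $s$. Then $V$ is still bounded, and the identity for $J$ holds in $[-\infty,\infty)$ by monotone convergence. This condition is automatic when all policies are irreducible, as in Kim et al. In that case $\mathcal S$ is finite. If $\sup_aR(s,a)$ were infinite, changing a fixed deterministic policy at $s$ alone would make $J$ arbitrarily large, because $s$ is reached within $|\mathcal S|$ steps.

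### B.2 Proof of Theorem 1

By Assumption 1 an optimal policy visits every state. So in either MDP,

$$\pi\text{ optimal}\ \Longrightarrow\ \operatorname{supp}\pi=\operatorname{supp}q_\pi\subseteq O.\tag{5}$$

By (4), a run of an optimal $\pi_y$ from *any* initial distribution has the transition frequencies

$$\sigma^y(u,b,u')=\mu_{\pi_y}(u)\,\pi_y(b\mid u)\,\mathbf 1[u'=P_y(u,b)].\tag{6}$$

**(⇒)** Let $(\phi,\psi)$ be a reduction. By (5), every state of $\mathcal M_y$ occurs in an optimal pair. As $\mathcal A_y$ is countable, there is a policy with $\operatorname{supp}\pi_y=O_y$. It is optimal by Lemma 1, and it is covering.

Put $f=\phi$. Choose $g(b)\in\psi^{-1}(b)$ when this set is nonempty, and arbitrarily otherwise. If $\pi_y(b\mid f(s))>0$, then $(f(s),b)\in O_y$, so $\psi(g(b))=b$ by (2). Applying (1) and (3) to $(s,g(b))$ gives

$$(s,g(b))\in O_x\qquad\text{and}\qquad f\big(P_x(s,g(b))\big)=P_y(f(s),b).\tag{7}$$

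- *Objective 1.* The first half of (7) says that $\operatorname{supp}\hat\pi_x\subseteq O_x$. So $\hat\pi_x$ is optimal by Lemma 1.

- *Objective 2.* The second half says that $u_{t+1}=P_y(u_t,b_t)$ almost surely. Given the past, $b_t$ has law $\pi_y(\cdot\mid u_t)$. The co-domain process is therefore itself a run of $\pi_y$ in $\mathcal M_y$, started at $f(s_0)$. Its transition frequencies are given by (6), so $\sigma^{x\to y}=\sigma^y$.

**(⇐)** Put $\phi=f$. Let $\psi=g^{-1}$ on $g(\mathcal A_y)$ and $\psi=b^d$ elsewhere, so that $\psi\circ g=\mathrm{id}$.

To check (1) and (3), suppose that $(f(s),b)\in O_y$, where $b=\psi(a)$. Then $b\ne b^d$, so $a=g(b)$. Also $\pi_y(b\mid f(s))>0$, since $\pi_y$ is covering.

- *Optimality (1).* We have $\hat\pi_x(a\mid s)=\pi_y(b\mid f(s))>0$, and $\hat\pi_x$ is optimal. So $(s,a)\in O_x$ by (5).

- *Dynamics (3).* Let $\tau=\big(f(s),\,b,\,f(P_x(s,a))\big)$. Whenever $s_t=s$ and $b_t=b$, we have $(u_t,b_t,u_{t+1})=\tau$. Objective 2 and (4), applied to the recurrent policy $\hat\pi_x$, give
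$$\sigma^y(\tau)=\sigma^{x\to y}(\tau)\ \ge\ \mu_{\hat\pi_x}(s)\,\pi_y(b\mid f(s))>0.$$
By (6), this forces $f(P_x(s,a))=P_y(f(s),b)$.

- *Surjection (2).* The map $\psi$ is onto because $\psi\circ g=\mathrm{id}$. By (6), every $u\in\mathcal S_y$ is the first entry of a triple on which $\sigma^y=\sigma^{x\to y}$ is positive. Since $u_t$ always lies in $f(\mathcal S_x)$, the map $f$ is onto as well.

Thus $(f,\psi)$ is the required reduction. ∎

## C. Keeping the Dummy State

This appendix is not needed for Theorem 1. It treats the other way of resolving the conflict noted in Section 4.

Let $\mathcal S^\circ$ be the set of states that occur in optimal pairs. By the definition of $O$, it contains $\operatorname{supp}\eta$, and it contains $P(s,a)$ for each $(s,a)\in O$. A policy that uses only optimal pairs at states of $\mathcal S^\circ$ therefore never leaves $\mathcal S^\circ$, and is optimal by Lemma 1.

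**Proposition 1.** *Suppose that in both MDPs $\mathcal S^\circ$ is a positive recurrent class of every optimal policy, and that $\mathcal M_y$ has a dummy state $u^d$ and a dummy action. Then the conclusions of Theorem 1 hold, with $\phi=f$ required only on $\mathcal S_x^\circ$. This restriction cannot be removed.*

*Proof.* Statements (4)–(6) remain true for optimal policies when states and initial distributions are restricted to $\mathcal S^\circ$.

(⇒) Define $\pi_y$ as before on $\mathcal S_y^\circ$ and arbitrarily elsewhere. Define $f$ and $g$ as before. The set $C=f^{-1}(\mathcal S_y^\circ)$ is nonempty by (2), and (7) holds whenever $s\in C$ and $\pi_y(b\mid f(s))>0$. Hence $C\subseteq\mathcal S_x^\circ$, and $\hat\pi_x$ cannot leave $C$.

Consider the policy that follows $\hat\pi_x$ on $C$ and an optimal policy elsewhere. It uses only optimal pairs on $\mathcal S_x^\circ$, so it is optimal, and hence irreducible on $\mathcal S_x^\circ$. It cannot leave $C$, so $C=\mathcal S_x^\circ$. Runs of $\hat\pi_x$ therefore start and stay in $C$, and both objectives follow from (7) as before.

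(⇐) Define $\psi$ as before. Following Kim et al., put $\phi=f$ on $\mathcal S_x^\circ$ and $\phi=u^d$ elsewhere. If $(\phi(s),\psi(a))\in O_y$, then $s\in\mathcal S_x^\circ$, and the optimality step gives $(s,a)\in O_x$. Thus $\phi=f$ at both $s$ and $P_x(s,a)$, and the dynamics step gives (3). Runs of $\hat\pi_x$ stay in $\mathcal S_x^\circ$, so the surjection step gives $\mathcal S_y^\circ\subseteq f(\mathcal S_x^\circ)$. Since $\psi$ is onto, (2) follows.

For the last claim, let both MDPs have states $\{p,d\}$, actions $\{0,1\}$ and reward $R(s,a)=a$. Let every run start at $p$ and every transition lead to $p$. Then $O=\{(p,1)\}$, and the hypotheses hold. Both objectives are met by $f\equiv p$, $g=\mathrm{id}$ and the policy that always plays $1$. If $\psi\circ g=\mathrm{id}$, then $(f(d),\psi(1))\in O_y$, while $(d,1)\notin O_x$. So $(f,\psi)$ violates (1). ∎
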